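# Characterizing the Languages That Transformers Recognize with Positive Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Which languages a causal transformer can recognize depends on how its arithmetic is idealized. Under one model of fixed precision, Li and Cotterell obtained the temporal logic LTL[P]. They observed the same boundary in trained models, on strings too short for their rounding argument to apply. We derive that boundary with no assumption on precision. Call a language *attainable* if the weights that recognize it have positive Lebesgue measure. For real-valued causal transformers without positional encodings, we prove that the attainable languages are exactly those of LTL[P]. The upper bound assumes neither a margin nor regularity of the language. It covers softmax attention at constant, logarithmic or faster-growing inverse temperature, hard attention, discontinuous nonlinearities, and mixtures of these. For languages with a neutral symbol, the least number of layers equals the operator depth. It follows that gradient descent from a random initialization almost surely never reaches an exact recognizer of a language outside LTL[P]. We also treat language models and local attention, and show that standard rotary and sinusoidal encodings make no further regular language attainable.

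## 1 Introduction

Expressivity theory is meant to predict which rules a transformer can acquire. Its answers, however, vary with the idealization. Causal transformers with rightmost hard attention recognize the star-free languages [25]. With softmax attention and exact arithmetic, they recognize every language of the counting formalism C-RASP [24]. With fixed precision, they recognize LTL[P] under the conventions of Li and Cotterell [16], but the star-free languages when sums are rounded from left to right [22].

Li and Cotterell also tested their characterization. They counted a language as learned if at least one randomly initialized run generalized perfectly, and the languages in their suite that passed were those in LTL[P]. As they point out, their test strings were too short to cause the underflow on which their upper bound rests. This raises the question of whether something other than precision singles out LTL[P].

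Their success criterion suggests where to look. Randomized training does not hit a prescribed set of weights of measure zero. A run can therefore succeed at all lengths only if the correct weights have positive measure, in which case we call the language **attainable**. Every weight vector recognizes some language, for example "the frequency of `a` exceeds 0.5013…", but such a language changes when the weights move. We ask which languages persist.

We show that the answer is exactly LTL[P]. The architectures we allow can express all star-free languages, as well as nonregular ones such as majority, with outputs in {0, 1}. The collapse thus cannot come from a margin or a Lipschitz bound. It comes from an isolation lemma for attention whose constants do not depend on the number of keys or on the temperature. Conversely, a standard architecture recognizes every LTL[P] language on an open set of weights, with one layer per level of temporal operators.

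Section 3 states the two directions and Section 4 combines them. Sections 5 and 6 turn to language models and training. Appendix D treats local attention and positional encodings.

## 2 Background

### 2.1 Strings and Languages

Fix a finite alphabet $\Sigma$. For a language $\mathbb L\subseteq\Sigma^*$ and a string $x$, let $x^{-1}\mathbb L=\{y:xy\in\mathbb L\}$. A symbol is **neutral** if inserting or deleting it never changes membership. A **PODFA** is a deterministic finite automaton whose only cycles are self-loops.

### 2.2 LTL[P]

Formulas are built from symbol tests, Boolean connectives and the operator $\mathbf P$. The formula $\mathbf P\psi$ holds at position $n$ if $\psi$ holds at some $m<n$. A string $w$ satisfies a formula if the formula holds at the last position of $\overline w=w\,\mathrm{EOS}$. The **depth** of a language is the least nesting depth of $\mathbf P$ in a formula defining it.

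We use the following result [2, 16]. A language is definable in LTL[P] if and only if some PODFA accepts it, if and only if it is regular and its minimal automaton is a PODFA.

### 2.3 Types

The **level-$\ell$ type** of a position is defined by
$$\tau_0(w,n)=w_n,\qquad \tau_{\ell+1}(w,n)=\big(\tau_\ell(w,n),\ \{\tau_\ell(w,m):m<n\}\big).$$
Each level has finitely many types. Write $w\equiv_\ell w'$ if the last positions of $\overline w$ and $\overline{w'}$ have the same level-$\ell$ type. The following facts are standard.

**Lemma 1.** *Let $\ell\ge1$.*

1. *A language has depth at most $\ell$ if and only if it is a union of $\equiv_\ell$-classes.*
2. *The type $\tau_\ell(wa,|w|+1)$ determines, and is determined by, the symbol $a$ and the class of $w$. The classes are the states of a PODFA.*
3. *If $y\equiv_\ell y'$, then $xy\equiv_\ell xy'$.*

*Proof.* (1) By induction, the level-$\ell$ type decides every formula of depth at most $\ell$. Conversely, the type $(t,S)$ is defined by $\psi_t\wedge\bigwedge_{s\in S}\mathbf P\psi_s\wedge\bigwedge_{s\notin S}\neg\mathbf P\psi_s$.

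(2) Let $S(w)$ be the set of level-$(\ell-1)$ types occurring in $w$. It determines the corresponding sets at lower levels by projection. Hence $\tau_\ell(wa,|w|+1)$ carries the same information as $(a,S(w))$, and the class of $w$ can be identified with $S(w)$. The set $S(wa)$ is a function of $(a,S(w))$ and contains $S(w)$.

(3) By induction on $\ell$, the type $\tau_\ell(x\overline y,|x|+n)$ is a function of $x$ and $\tau_\ell(\overline y,n)$. ∎

## 3 Transformers

### 3.1 The Transformer Architecture

An **architecture** is a finite sequence of steps. Step $i$ has its own, possibly empty, block $\theta_i$ of real parameters and produces a vector $z^i_n$ at each position $n$ of $\overline w$. Step 0 is an embedding $z_n^0=e(\overline w_n,\theta_0)$, continuous in $\theta_0$. Each later step is of one of three kinds. Below, $u_n$ denotes a fixed subvector of $z^{i-1}_n$.

- A **continuous step** sets $z_n^i=g(z_n^{i-1},\theta_0,\dots,\theta_i)$ for any continuous $g$.
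- A **switch** appends $g(u_n+\theta_i)$ to $z_n^{i-1}$, for any Borel function $g$ that is bounded on bounded sets.
- An **attention layer** appends the outputs of finitely many heads. A head has parameters $Q,b_Q,K,b_K$, whose entries are distinct coordinates of $\theta_i$. It computes
$$s_{nm}=\langle Qu_n+b_Q,\ Ku_m+b_K\rangle,\qquad a_n=\sum_{m<n}\alpha_{nm}u_m,\qquad \alpha_{nm}=\frac{e^{\beta(n)s_{nm}}}{\sum_{l<n}e^{\beta(n)s_{nl}}}.$$

An empty sum is zero. The value $\beta(n)=\infty$ denotes hard attention, with ties resolved to the left, to the right, or by averaging.

Value projections, residual connections and feedforward networks are continuous steps. Threshold units, expert routers and unsmoothed layer normalization are switches when their input has a trainable bias.

**Assumption 1.** Arithmetic is exact and there are no positional encodings. The **schedule** $\beta:\mathbb N\to(0,\infty]$ of each head satisfies one of two conditions:

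1. $\beta$ is finite and nondecreasing, and $\beta(n+1)/\beta(n)\to1$; or
2. $\beta(n)/\log n\to\infty$.

This includes ordinary softmax, logarithmic scaling [4], polynomial scaling [26] and hard attention. Different heads may use different schedules. All our upper bounds also hold with non-strict masking, by the same proofs.

A **recognizer** ends with the switch $\mathbb 1\{u_n+\theta_i>0\}$, read at EOS. A language is **attainable** by an architecture if the set of parameter vectors $\theta$ that recognize it has positive Lebesgue measure.

For lower bounds we use a **standard architecture** of width $D$, with $L$ layers of $H$ heads. It has a trainable embedding table and an affine readout. A layer maps $(h_n)$ to $(h'_n)$ by
$$x_n=\mathrm{LN}\Big(h_n+H^{-1/2}\sum_{i=1}^HV_ia_n^i\Big),\qquad h_n'=\mathrm{LN}\big(x_n+W_2\,\mathrm{GELU}(W_1x_n+b_1)+b_2\big).$$
The heads read $u_n=h_n$, and $V_i,W_1,W_2$ are $D\times D$ matrices. Layer normalization is $\mathrm{LN}(x)=g\odot Cx/\sqrt{\|Cx\|^2/D+\epsilon_0}+b$, where $C$ subtracts the mean coordinate and $\epsilon_0>0$ is fixed. Every matrix, gain and bias is a parameter.

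### 3.2 From Transformers to LTL[P]

**Theorem 2.** *Fix an architecture with $L\ge1$ attention layers, and let $\mathbb L$ be any language.*

1. *If $\mathbb L$ is attainable, then $x^{-1}\mathbb L$ has depth at most $L$ for all sufficiently long $x$, and $\mathbb L$ is definable in LTL[P].*
2. *If $\mathbb L$ is not definable in LTL[P], then for every absolutely continuous law of $\theta$ and every $\varepsilon>0$, there are $w\in\mathbb L$ and $w'\notin\mathbb L$ that receive the same decision with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A. ∎

The main obstacle is that a small change can be amplified. Editing one symbol slightly moves the vectors at all later positions. If there are many such positions, one of them may well cross a threshold, and a sharp head can then select it.

We avoid this by editing only near the end of the string. We compare $xy$ with $xy'$, where $y\equiv_Ly'$ are fixed and $x$ is long but otherwise arbitrary. The computations on $x$ coincide, so only boundedly many positions need to be controlled.

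At these positions, a head with bounded $\beta$ gives the suffix vanishing weight. A head with large $\beta$ and a random key matrix concentrates on vectors that are nearly equal to one another, so the order and multiplicity of its keys in the suffix do not matter. A switch with a random bias is continuous in probability. Hence $xy$ and $xy'$ almost always receive the same decision. Finitely many such replacements, applied repeatedly, reduce every string to one of bounded length.

> **Example.** By Lemma 1(2), $(\mathtt{ab})^k\equiv_L(\mathtt{ab})^k\mathtt a$ for large $k$. So $\Sigma^*\mathtt b$ is not attainable, although a single rightmost hard head recognizes it. That head relies on an exact tie between the scores of `a` and `b`.

### 3.3 From LTL[P] to Transformers

**Theorem 3.** *Let $\mathbb L$ have depth at most $L$, where $L\ge1$. Suppose $\beta(n)\ge c\log n$ for some $c>0$. Then a standard architecture with $L$ layers and schedule $\beta$ recognizes $\mathbb L$ on a nonempty open set of parameters.*

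*Proof.* See Appendix B. ∎

The proof shows that, with enough heads, most initializations already compute the level-$L$ type of every position once attention is sharp. Only the readout has to be chosen.

## 4 Characterizations of Attainability

Theorems 2 and 3 give the main result.

**Theorem 4.** *For any language $\mathbb L$, the following are equivalent:*

1. *$\mathbb L$ is definable in LTL[P];*
2. *a standard architecture with $\beta(n)=\log(n+1)$ recognizes $\mathbb L$ on a nonempty open set of parameters;*
3. *$\mathbb L$ is attainable by some architecture of Section 3.1.*

The correspondence also holds layer by layer.

**Corollary 5.** *A language with a neutral symbol is attainable with $L\ge1$ attention layers if and only if its depth is at most $L$.*

*Proof.* If `e` is neutral, then $(\mathtt e^n)^{-1}\mathbb L=\mathbb L$ for every $n$. Apply Theorems 2 and 3. ∎

> **Example.** Over $\{\mathtt a,\mathtt e\}$, "at least $k$ occurrences of `a`" has depth exactly $k$, since $\mathtt a^{k-1}\equiv_{k-1}\mathtt a^k$. Attaining it takes $k$ layers, whatever the width.

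Ordinary softmax has a constant schedule, so it dilutes any single symbol on long strings. For this case the characterization takes a finite-length form. Let $\gamma$ be the standard Gaussian law on parameters, and put
$$V_{\mathbb L}(N)=\sup\ \gamma\{\theta:\theta\text{ is correct on all strings of length at most }N\}.$$
The supremum is over all assignments of a finite constant $\beta$ to each head.

**Corollary 6.** *If $\mathbb L$ is definable in LTL[P], then $\inf_NV_{\mathbb L}(N)>0$ for some standard architecture, and $\beta=O(\log N)$ suffices. Otherwise $V_{\mathbb L}(N)\to0$ for every architecture.*

*Proof.* See Appendix C. ∎

## 5 Transformer Language Models

A transformer language model outputs a next-symbol distribution $f_\theta(w)$ at the last position of a nonempty prefix $w$. A target $p$ is **finite-state** if $p(\cdot\mid w)$ is a function of the state that some deterministic finite automaton reaches on $w$. A prefix is **valid** if it has positive probability under $p$.

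Call $p$ attainable if, for every $\varepsilon>0$, some architecture has a positive-measure set of parameters satisfying $\|f_\theta(w)-p(\cdot\mid w)\|\le\varepsilon$ for all valid nonempty $w$. Nothing is required on invalid prefixes.

**Theorem 7.** *A finite-state language model $p$ is attainable if and only if there is a PODFA such that, for valid $wa$, the distribution $p(\cdot\mid wa)$ depends only on the symbol $a$ and on the state reached on $w$.*

*Proof.* See Appendix C. ∎

## 6 Training

We now return to the question of what a randomly initialized run can find. Label strings by $\pm1$ according to membership. Consider a standard architecture with a finite schedule, trained by
$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\,\Lambda\,\nabla\mathcal E_t(\theta^{(t)}).$$
Here $\mathcal E_t$ is the squared error of the affine readout on a finite batch. The fixed diagonal matrix $\Lambda$ allows different parameters to have different learning rates.

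**Theorem 8.**

1. *Suppose $\mathbb L$ is not definable in LTL[P]. For every standard architecture and every $\Lambda$, there is a countable set of exceptional rates with the following property. If the fixed sequence $(\eta_t)$ avoids this set and the initialization has a density, then almost surely no iterate recognizes $\mathbb L$, however the batches are chosen.*
2. *Suppose $\mathbb L$ has depth at most $L$, where $L\ge1$. Fix $\varepsilon>0$ and a finite training set meeting every $\equiv_L$-class. There are a standard architecture with $L$ layers, a schedule $\kappa\log(n+1)$, positive learning rates and a number of steps for which full-batch gradient descent from $\theta^{(0)}\sim\gamma$ recognizes $\mathbb L$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix C. ∎

By Theorem 2, the failure in part 1 extends to every architecture of Section 3.1 and every training method whose output has a density. Adding arbitrarily small Gaussian noise to the final weights is enough for this.

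## A From Transformers to LTL[P]

Throughout, $\theta\sim\gamma$, so all parameters are independent. Quantities depend on an index $j\to\infty$, which we usually suppress. We write $o_P(1)$ for a quantity that tends to zero in probability.

A head returns a convex combination of its inputs, or zero. By induction, every vector produced by step $i$ is therefore bounded by a finite function of $\|(\theta_0,\dots,\theta_i)\|$. This bound does not depend on the string, the position or the schedules.

### A.1 Isolation

**Lemma 9.** *For all $d,B,\varepsilon,\rho>0$ there is $\delta>0$ with the following property. Let $\phi_1,\dots,\phi_M\in\mathbb R^d$ have norm at most $B$, let $0<\beta<\infty$, and let $\xi$ be a standard Gaussian vector. Let $\alpha$ be the distribution with $\alpha_m\propto e^{\beta\langle\xi,\phi_m\rangle}$, and put $\bar\phi=\sum_m\alpha_m\phi_m$. With probability at least $1-\rho$,*
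$$\alpha\{m:\|\phi_m-\bar\phi\|>\varepsilon\}\le2d\,e^{-\beta\delta}.$$

*Proof.* The function $F(\xi)=\beta^{-1}\log\sum_me^{\beta\langle\xi,\phi_m\rangle}$ is convex. Its gradient is $\bar\phi$, which has norm at most $B$. Put $\varepsilon'=\varepsilon/\sqrt d$ and $t=\rho\varepsilon'/(4dB)$, and define
$$\Delta_i=\partial_iF(\xi+te_i)-\partial_iF(\xi-te_i)\ge0.$$
The densities of $\xi+te_i$ and $\xi-te_i$ are within $2t$ in $L^1$, so $\mathbb E\Delta_i\le2Bt$. By Markov's inequality and a union bound, with probability at least $1-\rho$ we have $\Delta_i\le\varepsilon'/2$ for every $i$.

On this event, convexity gives $F(\xi\pm te_i)-F(\xi)\mp t\bar\phi_i\le t\Delta_i\le t\varepsilon'/2$. Hence
$$\begin{aligned}\alpha\{m:\pm(\phi_{m,i}-\bar\phi_i)>\varepsilon'\}&\le e^{-\beta t\varepsilon'}\sum_m\alpha_me^{\pm\beta t(\phi_{m,i}-\bar\phi_i)}\\&=e^{\beta\,[F(\xi\pm te_i)-F(\xi)\mp t\bar\phi_i-t\varepsilon']}\ \le\ e^{-\beta t\varepsilon'/2}.\end{aligned}$$
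Sum over the coordinates and the two signs, and take $\delta=t\varepsilon'/2$. ∎

### A.2 Comparing two evaluations of a step

We include rotations here so that the next lemma also serves in Appendix D. A **token** is a pair $X=(u,O)$, where $O$ is an orthogonal matrix. The score of a key token $(u_m,O_m)$ for a query token $(u,O)$ is
$$s_m=\langle O(Qu+b_Q),\ O_m(Ku_m+b_K)\rangle.$$
Without positional encodings, all these orthogonal matrices are the identity.

Fix a head. For each $j$, consider two evaluations of it, with queries $X,X'$, keys $(X_m)_{m\in I}$ and $(X'_m)_{m\in I'}$, inverse temperatures $\beta,\beta'$, and outputs $a,a'$. The tokens are produced by earlier steps, so they are independent of the head's parameters. The index sets and temperatures are deterministic. Put $M=|I|+|I'|$.

**Lemma 10.** *Suppose that:*

- *the keys agree on a deterministic set $J\subseteq I\cap I'$, and $|I\setminus J|,|I'\setminus J|\le k$, where $k\ge1$ and $k/|J|\to0$;*
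- *both $\|X-X'\|$ and the Hausdorff distance between the two sets of key tokens are $o_P(1)$.*

*Then $a-a'=o_P(1)$ in each of the following cases:*

- *(a) $\beta'/\beta\to1$ and $\beta$ is bounded;*
- *(b) $\beta,\beta'$ are finite, $\beta'/\beta\to1$ and $\beta/\log(k+1)\to\infty$;*
- *(c) $\min(\beta,\beta')/\log M\to\infty$, with infinite values allowed.*

*Proof.* Define $\iota:I'\to I$ as the identity on $J$ and as the index of a nearest key token elsewhere. Define $\iota':I\to I'$ in the same way. Both maps have fibers of size at most $k+1$.

In cases (a) and (b), replace the scores $s'_m$ by $(\beta'/\beta)s'_m$, so that both evaluations use $\beta$. In all cases, boundedness and the hypotheses give
$$\nu:=\max\Big(\max_{m\in I'}|s'_m-s_{\iota(m)}|,\ \max_{m\in I}|s_m-s'_{\iota'(m)}|\Big)=o_P(1),$$
and also $\max_{m\in I'}\|u'_m-u_{\iota(m)}\|=o_P(1)$.

*Case (a).* The scaled scores are bounded by a finite function of $\theta$. In each evaluation, the keys outside $J$ thus have total weight $o_P(1)$. On $J$, the values agree and the unnormalized weights agree up to factors $e^{\pm\beta\nu}$. Hence $a-a'=o_P(1)$.

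*Preparation for (b) and (c).* Fix $\varepsilon,\rho>0$ and put $q=Qu+b_Q$. The bias $b_Q$ is Gaussian and independent of $Qu$. So there are $\lambda,B>0$, independent of $j$, such that with probability at least $1-\rho$ we have $\lambda\le\|q\|\le B$ and $\|u_m\|\le B$ for all $m\in I$.

This event does not involve $\xi=[K\ \ b_K]$. Condition on all other parameters, and suppose the event holds. In the Frobenius inner product,
$$s_m=\langle\xi,\phi_m\rangle,\qquad\phi_m=[\,r_mu_m^\top\ \ r_m\,],\qquad r_m=O_m^\top Oq.$$
The $\phi_m$ have norm at most $B(B+1)$. Since $\|r_m\|=\|q\|\ge\lambda$,
$$\lambda\|u_m-u_l\|\le\|r_mu_m^\top-r_lu_l^\top\|+\|(r_l-r_m)u_l^\top\|\le(1+B)\|\phi_m-\phi_l\|.$$

Apply Lemma 9 with radius $\lambda\varepsilon/(2+2B)$. Use inverse temperature $\beta$ in case (b), and inverse temperature $M$ in case (c). Its constants $d$ and $\delta$ do not depend on $j$. Call $m\in I$ *good* if $\phi_m$ is within this radius of $\bar\phi$, and *bad* otherwise. The vectors $u_m$ with $m$ good form a set of diameter at most $\varepsilon$.

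We work on the event, of overall probability at least $1-2\rho$, on which the bounds above and the conclusion of Lemma 9 hold. We show that the first evaluation gives vanishing weight to the bad keys, and the second to their preimages under $\iota$.

*Case (b).* The bad keys have weight at most $2de^{-\beta\delta}\to0$ in the first evaluation. Let $Z,Z'$ be the two softmax denominators. The map $\iota'$ gives $Z\le(k+1)e^{\beta\nu}Z'$, and so $\alpha'_m\le(k+1)e^{2\beta\nu}\alpha_{\iota(m)}$. Therefore
$$\alpha'\{m:\iota(m)\text{ is bad}\}\le2d\,(k+1)^2e^{-\beta(\delta-2\nu)}.$$
With probability tending to one, $\nu\le\delta/4$, and then the right side tends to zero.

*Case (c).* At inverse temperature $M$, a key of maximal score has weight at least $1/M$, and each bad key has weight at most $2de^{-M\delta}$. Since $M\to\infty$, for large $j$ every bad key satisfies
$$s_m\le\max_ls_l-\delta+\frac{\log(2dM)}M\le\max_ls_l-\frac\delta2.$$
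If $\nu\le\delta/8$, every $m\in I'$ with $\iota(m)$ bad then satisfies $s'_m\le\max_ls'_l-\delta/4$. The two weights in question are at most $Me^{-\min(\beta,\beta')\delta/4}\to0$. Under hard attention they are zero, whatever the rule for ties.

In both cases, $a$ and $a'$ lie within $o_P(1)$ of the convex hull of the good vectors on our event. Thus $\limsup_j\Pr(\|a-a'\|>2\varepsilon)\le2\rho$. Since $\varepsilon$ and $\rho$ were arbitrary, the lemma follows. ∎

**Lemma 11.** *If two inputs to a continuous step or a switch differ by $o_P(1)$, then so do the outputs.*

*Proof.* For a continuous step, use boundedness and uniform continuity on compact sets.

For a switch, the bias $b$ is independent of the inputs. The Gaussian density is at most one. So for fixed $u,u'$ of norm at most $B$,
$$\mathbb E\big[\|g(u+b)-g(u'+b)\|\,\mathbb 1\{\|b\|\le B\}\big]\le\int_{\|x\|\le2B}\|g(x)-g(x+u'-u)\|\,dx.$$
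The right side tends to zero with $u'-u$, because translation is continuous in $L^1_{\rm loc}$. Condition on the inputs, apply Markov's inequality, and then let $B\to\infty$. ∎

### A.3 Replacing a suffix

**Lemma 12.** *Fix strings $y,y'$, and let $x_j$ be any strings with $|x_j|\to\infty$. Suppose $\tau_\ell(\overline y,n)=\tau_\ell(\overline{y'},n')$, and suppose steps $0,\dots,i$ contain $\ell$ attention layers. Then*
$$z^i_{|x_j|+n}(x_jy)-z^i_{|x_j|+n'}(x_jy')=o_P(1).$$

*Proof.* We use induction on $i$, for all pairs $(n,n')$ at once. At step 0 the two symbols are equal. Lemma 11 handles continuous steps and switches.

Suppose step $i$ is the $\ell$-th attention layer. By causality, the keys agree on $J=\{1,\dots,|x_j|\}$. There are boundedly many other keys. The two query positions have the same level-$(\ell-1)$ type, so the queries differ by $o_P(1)$ by induction.

Every position before $n$ in $\overline y$ has the same level-$(\ell-1)$ type as some position before $n'$ in $\overline{y'}$, and conversely. There are finitely many such pairs. By induction and a union bound, the two sets of keys are at Hausdorff distance $o_P(1)$.

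The two query positions differ by a constant, so Assumption 1 places each head in one of the cases of Lemma 10. That lemma completes the step. ∎

**Proof of Theorem 2.** Choose $N$ such that every $\equiv_L$-class contains a string of length at most $N$. Call $x$ *exceptional* if there are $y\equiv_Ly'$, both of length at most $N+1$, such that exactly one of $xy$ and $xy'$ is in $\mathbb L$.

*Suppose there are infinitely many exceptional strings.* Then one pair $(y,y')$ serves for a sequence $x_j$ with $|x_j|\to\infty$. Decisions are 0 or 1, so by Lemma 12 the $\gamma$-probability that $x_jy$ and $x_jy'$ receive different decisions tends to zero. The same then holds under every absolutely continuous law. Every recognizer of $\mathbb L$ separates all these pairs, so $\mathbb L$ is not attainable.

*Suppose all exceptional strings are shorter than $n_0$.* Fix $x$ with $|x|\ge n_0$, and take any string $v$. If $|v|>N$, write $v=v_0y$ with $|y|=N+1$, and replace $y$ by an equivalent string of length at most $N$. This preserves membership of $xv$ in $\mathbb L$, since $xv_0$ is not exceptional. It preserves the class of $v$ by Lemma 1(3). Repeating the replacement gives a string $v^*$ of length at most $N$.

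If $v\equiv_Lv'$, then $v^*\equiv_Lv'^*$. Since $x$ is not exceptional, $xv^*$ and $xv'^*$ agree on membership, and hence so do $xv$ and $xv'$. Thus $x^{-1}\mathbb L$ is a union of $\equiv_L$-classes and has depth at most $L$.

A PODFA for $\mathbb L$ now reads the first $n_0$ symbols along a tree and continues in a copy of the automaton of Lemma 1(2). So $\mathbb L$ is definable in LTL[P].

An attainable language falls under the second alternative, which proves part 1. A language outside LTL[P] falls under the first, which proves part 2. ∎

## B From LTL[P] to Transformers

Let $\mathcal T_\ell$ be the set of level-$\ell$ types that occur in strings $\overline w$. Fix a width $D>|\mathcal T_L|$, so that $D>|\mathcal T_\ell|$ for all $\ell\le L$.

For a standard architecture, define an **ideal vector** $\hat h_\ell(t)$ for each $t\in\mathcal T_\ell$. At level 0 it is the embedding. To obtain $\hat h_{\ell+1}(t,S)$, apply the next layer to $\hat h_\ell(t)$ with the following head outputs. Head $i$ returns $\hat a_i(t,S)$, the highest-scoring vector among the $\hat h_\ell(s)$ with $s\in S$, or zero if $S$ is empty.

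Call $\theta$ **resolving** if:

1. for every layer, head and query type, distinct key types receive distinct ideal scores; and
2. the vectors $\hat h_L(t)$, for $t\in\mathcal T_L$, are linearly independent.

**Lemma 13.** *The probability that $\theta\sim\gamma$ is resolving tends to one as $H\to\infty$.*

*Proof.* Let $U_\ell$ be the open set of families $(h_t)_{t\in\mathcal T_\ell}$ whose centered vectors $Ch_t$ are linearly independent. We prove the following claim by induction on $\ell$. For every $\varepsilon>0$ there is a compact $\mathcal K\subset U_\ell$ such that, for all large $H$, with probability at least $1-\varepsilon$, the first $\ell$ layers have no ties and $\hat h_\ell\in\mathcal K$.

For $\ell=0$, the embeddings lie in $U_0$ almost surely and their law does not depend on $H$. For the step, condition on $\hat h_\ell=h\in\mathcal K$. All estimates below are uniform over $\mathcal K$.

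*Selection.* For a fixed query type, $q\ne0$ almost surely. Given $q$, the vector $K^\top q$ is an isotropic Gaussian. Each head therefore ranks the $h_s$ along an independent, uniformly random direction, and there are almost surely no ties. By linear independence, each $s$ is ranked strictly first with positive probability. This probability is lower semicontinuous in $h$, so it is at least some $p_0>0$ on $\mathcal K$.

*Separation.* Take distinct types $(t,S)$ and $(t',S')$, and condition on the query and key parameters. The difference of their inputs to the first normalization is Gaussian, with mean $h_t-h_{t'}$ and covariance $\sigma^2I$, where
$$\sigma^2=\frac1H\sum_i\|\hat a_i(t,S)-\hat a_i(t',S')\|^2.$$
If $t\ne t'$, then $\|C(h_t-h_{t'})\|$ is bounded below on $\mathcal K$. If $t=t'$, we may assume there is $s\in S\setminus S'$. Every head that ranks $s$ first contributes a term bounded below. By Chebyshev's inequality, at least $p_0H/2$ heads do so with probability tending to one.

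In either case, the projection of the difference on some unit vector in the range of $C$ is a normal variable whose absolute mean or standard deviation is at least a constant $c_1>0$. For $r\le c_1/2$, such a variable lies in $[-r,r]$ with probability at most $2r/c_1$. The inputs also have second moments bounded independently of $H$. So, with probability as close to one as desired, they lie in a compact set $\mathcal K'$ of families with pairwise distinct centered vectors, where $\mathcal K'$ does not depend on $H$.

*Independence.* Fix a family in $\mathcal K'$. The Gram determinant of the centered layer outputs is analytic in the normalization and feedforward parameters. We check that it is not identically zero.

Give both normalizations gain one and bias zero. The first is then injective on centered vectors, so it produces at most $D-1$ distinct points. Since GELU is not a polynomial, the functions $\mathrm{GELU}(\langle v,\cdot\rangle+b)$ span all real functions on these points [15]. At most $D-1$ of them form a basis. The feedforward network can thus send the points, residual included, to linearly independent centered vectors. The second normalization only rescales these.

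The determinant is therefore almost surely positive. The probability that it is at most $r$ is upper semicontinuous in the input family and decreases to zero as $r\downarrow0$. By Dini's theorem, this convergence is uniform on $\mathcal K'$. The outputs are also bounded in probability. This yields the required compact subset of $U_{\ell+1}$. ∎

**Lemma 14.** *Let $\theta^\circ$ be resolving, with ideal vectors $\hat h$, and let $\varepsilon>0$. There are a neighborhood $\mathcal U$ of its non-readout parameters and a constant $\kappa_0$ with the following property. For all parameters in $\mathcal U$ and every string whose positions satisfy $\beta(n)\ge\kappa_0\log n$, the final vector at each position $n$ is within $\varepsilon$ of $\hat h_L(\tau_L(\overline w,n))$.*

*Proof.* We prove the statement for each layer in turn, for all $\varepsilon$. It is immediate for the embedding.

Let $2\delta$ be the least gap between ideal scores in the next layer. Suppose the incoming vectors and the layer's parameters are within a sufficiently small $\varepsilon'$ of their ideal values. Then every score is within $\delta/2$ of its ideal value. If $\kappa_0\delta\ge1$, the keys not of the winning type have, at any position $n\ge2$, total weight at most
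$$ne^{-\beta(n)\delta}\le n^{1-\kappa_0\delta}\le2^{1-\kappa_0\delta}.$$
Each head output is thus within $O(\varepsilon'+2^{-\kappa_0\delta})$ of its ideal value. At $n=1$ both are zero. The rest of the layer is continuous and there are finitely many types, so the output error is at most $\varepsilon$ for small $\varepsilon'$ and large $\kappa_0$. ∎

**Proof of Theorem 3.** By Lemma 13, a resolving $\theta^\circ$ exists for large $H$. Membership in $\mathbb L$ is a function of the level-$L$ type of EOS. By linear independence, some readout takes the correct value $\pm1$ on every ideal EOS vector. Lemma 14 then gives an open set of recognizers, valid whenever $\beta(n)\ge\kappa_0\log n$.

Multiplying every $Q$ and $b_Q$ by $\kappa_0/c$ has the same effect as multiplying the schedule by $\kappa_0/c$. This rescaling maps open sets to open sets, so the condition $\beta(n)\ge c\log n$ suffices. ∎

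## C Finite Lengths, Language Models and Training

**Proof of Corollary 6.** If $\mathbb L$ is definable in LTL[P], use the open set from the proof of Theorem 3, before rescaling, with the constant $\beta=\kappa_0\log(N+2)$.

Otherwise, take $x_j,y,y'$ from the proof of Theorem 2. The function $V_{\mathbb L}$ is nonincreasing. If it does not tend to zero, then for each $j$ some constant schedules separate $x_jy$ from $x_jy'$ with probability bounded below.

Pass to a subsequence on which the constant of each head is bounded or tends to infinity. The proof of Lemma 12 applies to these $j$-dependent schedules, through cases (a) and (b) of Lemma 10. This is a contradiction. ∎

**Proof of Theorem 7.** Suppose $p$ is attainable and its automaton has $k$ states. It has finitely many next-symbol distributions. Choose $\varepsilon$ so that distinct ones are more than $2\varepsilon$ apart. Take an architecture, with $L\ge1$ attention layers, that achieves error $\varepsilon$ on a set of positive measure.

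Consider the PODFA that records the first $k$ symbols and the $\equiv_L$-class of the remainder. Suppose distinct strings $w,w'$ reach the same state, and $wa,w'a$ are valid. Then $w=xy$ and $w'=xy'$, with $|x|=k$ and $y\equiv_Ly'$.

The run of the automaton of $p$ on $x$ contains a loop. Repeating it gives arbitrarily long strings $x_j$ that reach the same state as $x$. The prefixes $x_jya$ and $x_jy'a$ are valid and have the same next-symbol distributions as $wa$ and $w'a$.

By Lemmas 1(2) and 12, $f_\theta(x_jya)-f_\theta(x_jy'a)=o_P(1)$. On a fixed set of positive measure, the norm of this difference is at least $\|p(\cdot\mid wa)-p(\cdot\mid w'a)\|-2\varepsilon$. By the choice of $\varepsilon$, the two distributions are equal.

Conversely, suppose a PODFA as in the statement exists. The strings reaching any one of its states form an LTL[P] language. So for some $L$, the distribution $p(\cdot\mid wa)$ is a function of the level-$L$ type of the last position. For resolving parameters, a linear map can assign arbitrary logits to these types. Their softmax approximates $p$ as closely as desired, and Lemma 14 extends the approximation to an open set. ∎

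**Proof of Theorem 8.** (1) The loss $\mathcal E$ of a finite batch is analytic in $\theta$. The update map has Jacobian determinant $\det(I-\eta\Lambda\nabla^2\mathcal E(\theta))$. At $\theta=0$ this is a polynomial in $\eta$ with constant term one, so it has finitely many roots. There are countably many batches. Declare all their roots exceptional.

For any other rate, the determinant is a nonzero analytic function of $\theta$. The update is then a local diffeomorphism outside a closed null set, so preimages of null sets are null. The recognizers of $\mathbb L$ form a null set by Theorem 2. Taking preimages along the countably many finite sequences of batches proves the claim.

(2) Choose $H$ so that the initialization is resolving with probability at least $1-\varepsilon/2$. Use rate $\eta$ for the readout and rate $\eta'$ for all other parameters. Fix a resolving initialization.

First train only the readout, on the ideal vectors. This is a consistent linear least-squares problem. For all small $\eta$ and then all large $t$, the readout after $t$ steps has error below $1/2$ on every ideal EOS vector, since the training set meets every class.

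Choose $r>0$ such that moving this readout and these vectors by at most $r$ preserves all signs. Let $\mathcal U$ and $\kappa_0$ be given by Lemma 14 for accuracy $r$.

Now consider the actual network. With $\eta'=0$, the readout after $t$ steps is a polynomial in the final vectors of the training strings. These vectors converge to the ideal ones as $\kappa\to\infty$. So for all large $\kappa\ge\kappa_0$, the readout is within $r/2$ of the ideal iterate.

For fixed $\kappa$, the iterate is continuous in $\eta'$. For all small $\eta'>0$, the readout is thus within $r$ of the ideal iterate and the other parameters lie in $\mathcal U$. The network then recognizes $\mathbb L$.

The thresholds for $\eta,t,\kappa,\eta'$ depend on the initialization. Choose these four quantities in turn among the integer powers of two, each so as to lose probability at most $\varepsilon/8$. ∎

## D Additional Results

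### D.1 Local attention

Allow **local steps** $z_n^i=g(z_n^{i-1},z_{n-1}^{i-1},\theta_0,\dots,\theta_i)$, with $g$ continuous and $z_0^{i-1}=0$. Their compositions include convolutions and fixed-window softmax attention at constant temperature, with any relative positional encoding. Let $\mathbf Y\psi$ mean that $\psi$ holds at the preceding position. Li and Cotterell [17] studied the resulting logic at fixed precision.

**Theorem 15.** *With local steps, the attainable languages are exactly those definable in LTL[P, Y].*

*Proof.* Add $\tau_\ell(w,n-1)$ as a third component of $\tau_{\ell+1}(w,n)$, with a special value when $n=1$. Parts 1 and 3 of Lemma 1 hold for these types and LTL[P, Y], by the same inductions.

Count each local step as a layer. Lemma 12 extends to such a step. Either the two preceding positions lie in the suffixes and have the same type at the preceding level, or both are the last position of $x_j$.

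The proof of Theorem 2 now gives $n_0$ such that $x^{-1}\mathbb L$ is definable in LTL[P, Y] whenever $|x|=n_0$. The formula $\mathbf P^{n_0}\top$ defines the positions after $n_0$. Restrict the formula for $x^{-1}\mathbb L$ to these positions and conjoin a test for the prefix $x$. The union over $x$, together with the finitely many shorter members of $\mathbb L$, defines $\mathbb L$.

Conversely, continuous and local steps compute Boolean connectives and $\mathbf Y$ exactly on $\{0,1\}$-valued coordinates. A one-dimensional hard head reading the coordinate of $\psi$ returns the value of $\mathbf P\psi$ whenever $(Qu+b_Q)K>0$ for $u\in\{0,1\}$. This is an open condition, as is correctness of the final threshold. ∎

### D.2 Positional encodings

Let $R$ be block diagonal, with planar rotations by angles $\omega=(\omega_1,\dots,\omega_k)$ that are algebraic numbers. The standard angles $10000^{-2i/d}$ are algebraic.

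Allow the embedding to depend continuously on $(R^n,\theta_0)$, which covers sinusoidal encodings. Allow each head to use $O_n=R_*^n$ in the score of Appendix A.2, where $R_*$ is made of blocks of $R$. This covers rotary encodings.

**Theorem 16.** *Let $\mathbb L$ be attainable with these encodings. For every infinite string $\zeta$ and every finite string $v$, membership of $\zeta_{\le n}v$ in $\mathbb L$ is eventually constant in $n$. In particular, every attainable regular language is definable in LTL[P], and the majority and Dyck languages are not attainable.*

*Proof.* Let $\chi_n$ indicate whether $\zeta_{\le n}v\in\mathbb L$. We first show that, for some $r>0$, every $p\ge1$ with $\|R^p-I\|<r$ is an eventual period of $(\chi_n)$.

Suppose not. Then there are $p_j$ with $R^{p_j}\to I$ such that, for each $j$, we have $\chi_n\ne\chi_{n+p_j}$ for infinitely many $n$. Put $k_j=p_j+|v|+1$. Choose such an $n=n_j$ so large that:

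- $k_j/n_j\to0$;
- every schedule of the first kind in Assumption 1 satisfies $\beta(n_j+k_j)/\beta(n_j)\to1$, and also $\beta(n_j)/\log(k_j+1)\to\infty$ if it is unbounded;
- with probability at least $1-1/j$, for every head, every token of the run on $\zeta$ is within $1/j$ of a token at a position at most $n_j$.

The last condition can be met because, for each $\theta$, the tokens form a bounded sequence. Its initial segments therefore converge in Hausdorff distance to the closure of the whole sequence.

Compare position $n_j+i$ in the run on $\zeta_{\le n_j}v$ with position $n_j+p_j+i$ in the run on $\zeta_{\le n_j+p_j}v$, for $1\le i\le|v|+1$. We claim that their vectors differ by $o_P(1)$ at every step. For the embedding this follows from $R^{p_j}\to I$. Lemma 11 handles continuous steps and switches.

For attention, apply Lemma 10 with $J=\{1,\dots,n_j\}$. The $p_j$ inserted keys are close to keys in $J$ by the third condition. The boundedly many keys in the two copies of $v$ are close by induction and because $R^{p_j}\to I$. This proves the claim.

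The two strings thus receive the same decision with probability tending to one. This contradicts attainability, so $r$ exists.

Next we use Kronecker's theorem. It says that a vector $b$ is a limit modulo $2\pi$ of positive multiples of a vector $\omega'$ if every integer vector $m$ with $\langle m,\omega'\rangle\in2\pi\mathbb Z$ also has $\langle m,b\rangle\in2\pi\mathbb Z$.

Taking $b=0$ and $\omega'=\omega$ gives some $p$ with $\|R^p-I\|<r$. If $\langle m,p\omega\rangle\in2\pi\mathbb Z$, then $\langle m,\omega\rangle=0$, since this number is algebraic and $\pi$ is transcendental. Taking $b=-\omega$ and $\omega'=p\omega$ therefore gives $i\ge1$ with $\|R^{ip+1}-I\|<r$. Both $p$ and $ip+1$ are eventual periods, so $(\chi_n)$ is eventually constant.

Finally, let $\mathbb L$ be regular and not definable in LTL[P]. In its minimal automaton there are strings $u,s,t$ such that $u$ and $ust$ reach the same state, while $us$ reaches a different one. Let $v$ distinguish these two states. Then $\zeta=u\,st\,st\cdots$ violates eventual constancy. For majority and Dyck languages, take $\zeta=\mathtt{abab}\cdots$ and empty $v$. ∎

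## E Related Work

**Expressivity with chosen weights.** The class LTL[P] was obtained from fixed precision by Li and Cotterell [16] and from leftmost hard attention by Jerad et al. [28]. Other conventions give larger classes [22, 24, 25, 26]. Each of these results asks whether suitable weights exist. Theorem 4 determines when they have positive measure, and the answer is the same for logarithmically scaled softmax, hard attention and their mixtures.

**Sensitivity and parameter volume.** Hahn [8], Barbero et al. [1] and Pasten et al. [23] prove forms of insensitivity for continuous transformers with bounded scores. Hahn and Rofin [9] connect sensitive functions to sharp minima. Closest to our question, Kövér et al. [14] show that almost every transformer in their model has inputs of sensitivity zero at all large lengths. They perturb biases to control layer normalization, an idea related to Lemma 11. Qiao et al. [27] also combine a measure-zero statement with absolute continuity of training. These works give obstructions, whereas Theorem 4 identifies the exact class. For recurrent networks, robustness to noise in the state is known to force finite-state behavior [3, 19].

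**Proof techniques.** Lemma 9 is a continuous relative of the isolation lemma of Mulmuley, Vazirani and Vazirani [20]. Using convexity of a perturbed free energy to concentrate a Gibbs measure is a standard device in the theory of spin glasses [7].

**Positional encodings.** At fixed precision, Jerad et al. [13] characterize periodic rotary encodings. X. Li et al. [18] show that algebraic frequencies add no regular languages at fixed precision. The use of the transcendence of $\pi$ and of recurring phases in Theorem 16 appears in their work. Their argument uses the finiteness of the set of activations, for which we substitute Lemma 10.

**Training.** Huang et al. [11] and Han and Ghoshdastidar [10] analyze one-layer transformers on particular regular languages. Nikolaou et al. [21] use the fact that gradient steps on an analytic transformer preserve absolute continuity. Theorem 8(2) operates in a lazy regime in the sense of Chizat et al. [5].

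## F Limitations

Attainability concerns exact recognition at every length, and we give no rate in Corollary 6. Our results are compatible with success on other languages over a finite range of lengths, as reported in [6, 12]. Theorem 8(1) concerns finite iterates and does not exclude convergence toward a null set of exact solutions. Theorem 8(2) uses a large network, sharp attention and a small learning rate outside the readout, and makes no claim of efficiency.

The upper bound needs freely trainable affine queries and keys, and a trainable bias before each position-wise discontinuity. It does not cover normalized keys, attention weights shared across layers, or chain of thought. With rotary or sinusoidal encodings, we have not determined whether some nonregular language is attainable.
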